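# Sharp Lipschitz Thresholds for the Universality of Visual Autoregressive Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how stable the layers of a Visual Autoregressive (VAR) transformer can be if the model is to remain universal. The universality theorem of Chen, Li, Liang, Shi and Song carries an error factor $K^n$, where $n$ is the number of scales and $K>2$ bounds the amplification by one layer. We show that $K$ has an exact critical value. For dyadic bicubic interpolation with Keys parameter $a\in[-1,0]$, and without per-scale positional encodings, this value is
$$K_*=4/\sqrt{4+a^2}.$$
Below $K_*$, universality fails at high resolution whatever the size of the model. Above $K_*$, it holds, and the factor $K^n$ can be replaced by a constant. More generally, we determine up to constants the least product of Lipschitz constants needed for each Hölder class of images. For FlowAR, per-scale Gaussian noise lowers the mean-square threshold to $1$. The required product then drops from polynomial to polylogarithmic in the number of pixels.

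## 1 Introduction

Transformers are now a standard tool for image generation. The Visual Autoregressive (VAR) transformer [TJY+24] builds an image from coarse to fine by alternating up-interpolation with transformer layers. FlowAR [RYH+24] follows the same plan, but generates each scale from Gaussian noise.

Chen, Li, Liang, Shi and Song [CLL+25] initiated the approximation theory of both models. Their Theorem 5.6 bounds the final error by $K^n$ times the error of one layer. Here $K$ measures how much a layer amplifies a perturbation, and they assume $K>2$ in order to sum a geometric series. Their Corollary 6.2 carries the argument over to FlowAR. Two questions remain.

1. **Stability of VAR transformers.** How small can $K$ be in a universal model, and must errors grow like $K^n$?
2. **Stability of FlowAR.** Is FlowAR subject to the same limit?

The obstacle is that interpolation brings neighboring tokens closer together. A layer can treat two tokens differently only to the extent that they already differ. We call the product of the Lipschitz constants over all scales the *gain*. Let $K_*=4/\sqrt{4+a^2}$ and $\beta=\log_2K_*$. We prove the following.

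- **An exact threshold (see Theorem 5.4).** Universality with $n$ scales requires gain $\Theta(K_*^n)$. For $a=0$ the threshold is $2$, the value assumed in [CLL+25]. For the common kernels $a=-1/2$ and $a=-3/4$ it is $8/\sqrt{17}\approx1.940$ and $16/\sqrt{73}\approx1.873$. The lower bound holds for every width, depth and number of heads.
- **The optimal gain for Hölder images (see Theorem 5.4).** For $s$-Hölder images of side length $h$ and error $\epsilon$, put $R=\min\{h,\epsilon^{-1/s}\}$. The optimal gain is $\Theta(R^{\beta-s})$ if $s<\beta$, $\Theta(\sqrt{\log R})$ if $s=\beta<1$, and $\Theta(1)$ if $\beta<s<1$.
- **No error accumulation above the threshold (see Theorem 5.6).** For every $K>K_*$ there are universal models with $K$-Lipschitz stages in which a small error $\delta$ at every layer changes the output by $O(\delta)$, uniformly in $n$.
- **An exponential separation from FlowAR (see Theorem 6.3).** With Gaussian noise at each scale, gain $(n/\epsilon)^{O(1)}$ suffices for root-mean-square error $\epsilon$. Without noise, the same task needs gain $(1-2\epsilon)K_*^n$ when $a\ge-1/2$.

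**Roadmap.** Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 analyzes up-interpolation. Section 5 proves the results for VAR, and Section 6 those for FlowAR. Section 7 concludes.

## 2 Related Work

**Universality of Transformers.** The analysis in [CLL+25] builds on universality results at a fixed sequence length [YBR+20, KS24, HWG+24]. Recent work treats Lipschitz-constrained transformers [FMS26] and bounds the number of blocks needed for Hölder targets [HJLY26]. Our obstruction is different: it comes from the interpolation between layers and does not depend on the number of parameters. Bi et al. [BHGX26] derive exponential error growth in VAR under an expansion assumption. Theorem 5.6 shows that universality does not force such growth.

**Up-Sampling Generators.** The deep decoder [HH19] uses interpolation as an image prior, and Habring and Holler [HH22] prove regularity of convolutional generators at infinite resolution. We know of no earlier matching bounds on the Lipschitz constants such generators need. Karras et al. [KAL+21] observed that noise inputs can serve as positional references. Our FlowAR construction reads position from the periodic variance of an interpolated signal, an effect known in image forensics [Gal05].

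**Subdivision and Metric Embeddings.** On a dyadic grid, Keys interpolation [Key81] is the four-point scheme of [Dub86, DLG87], whose standard second-difference estimate we use. Our position codes follow Assouad's multiscale embedding [Ass83], including its cyclic reuse of coordinates. Accumulating the slack in the parallelogram law over scales is familiar from diamond-graph lower bounds [NR03].

## 3 Preliminary

Section 3.1 sets up notation. Section 3.2 defines up-interpolation, and Section 3.3 defines the model and its targets.

### 3.1 Notations

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. We identify $\mathbb C$ with $\mathbb R^2$ and write $\mathbf i=\sqrt{-1}$.

Scale $r$ has side $h_r=2^{r+2}$ and grid $G_r=(\mathbb Z/h_r\mathbb Z)^2$. For $p,q\in G_n$, $\operatorname{dist}(p,q)$ is their cyclic maximum-norm distance divided by $h_n$.

For a periodic sequence or token map $X$, let $\|X\|$ be the root mean square of $|X(p)|$, and let $\|X\|_\infty$ be its maximum. We put $\nabla_jX(t)=X(t+j)-X(t)$. On token maps, $\nabla_j$ acts in the first coordinate. A map is *PL* if it is continuous and has finitely many affine pieces.

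### 3.2 Up-Interpolation

**Definition 3.1 (Bicubic Up-Interpolation).** Fix $a\in[-1,0]$ and let $w=-a/8$. Sampling the Keys kernel with parameter $a$ at integers and half-integers gives
$$UX(2t)=X(t),\qquad UX(2t+1)=(\tfrac12+w)\big(X(t)+X(t+1)\big)-w\big(X(t-1)+X(t+2)\big).$$
On token maps, $U$ acts in both coordinates. We set
$$K_*=(\tfrac14+4w^2)^{-1/2}\in[4/\sqrt5,\,2],\qquad \beta=\log_2K_*.$$

This is the layer of [CLL+25, Definition 3.2] for ratio two, with the kernel evaluated, as usual, at the distance from the sampling point. That paper asks for a kernel with values in $[0,1]$, which in this family means $a=0$. Remark 5.5 treats other nonnegative kernels and other boundary rules.

### 3.3 VAR Transformer Blocks

**Definition 3.2 (VAR Transformer and Its Gain).** An $n$-stage VAR transformer with $d$ channels consists of the following.

- A seed $X_0:G_0\to\mathbb R^d$, depending on the word $x\in[0,1]^{d_0}$, with $|X_0(p)-X_0(q)|\le1$ for all $p,q$.
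- Stages $\tau_1,\dots,\tau_n$. Each $\tau_r$ acts on token maps on $G_r$, commutes with permutations of the tokens, and is $K_r$-Lipschitz in the Frobenius norm, with $K_r>0$.

We set $X_r=\tau_r(UX_{r-1})$. The output is the first channel of $X_n$, and the *gain* is $\Lambda=K_1\cdots K_n$.

**Remark 3.3.** Any stack of attention, normalization and feed-forward layers without positional encodings, as in [CLL+25], commutes with token permutations. Our lower bounds for VAR fix the word, so tokens of coarser scales can be treated as parameters of $\tau_r$. These bounds use the Lipschitz inequality only between the actual input of a stage and its permutations.

On a periodic grid, a single starting token generates only constant images. We therefore grant the model a $4\times4$ seed.

**Definition 3.4 (Target Function Class).** For $s\in[0,1)$, let $\mathcal F_{n,s}$ consist of the maps $f:[0,1]^{d_0}\to[0,1]^{G_n}$ such that

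- $\|f(x)-f(x')\|_\infty\le|x-x'|_\infty$ for all $x,x'$;
- $|f(x)(p)-f(x)(q)|\le\operatorname{dist}(p,q)^s$ for all $x$ and all $p\ne q$.

For $s=0$ the second condition is vacuous. Let $\mathsf{Gain}_n(s,\epsilon)$ be the infimum of all $\Lambda$ such that every $f\in\mathcal F_{n,s}$ is approximated within $\epsilon$, at every word and pixel, by a VAR transformer of gain at most $\Lambda$.

We use two known results.

**Fact 3.5 ([Bre81, ABMM18]).** Every $K$-Lipschitz map from a finite subset of $\mathbb R^d$ to $\mathbb R^d$ extends to a $K$-Lipschitz PL map on $\mathbb R^d$. Every PL map is computed exactly by a ReLU network.

The first statement is Brehm's piecewise isometric extension theorem, rescaled and composed with clipping to a large cube. In our constructions, each stage applies one PL map to every token. Such a stage is a residual attention layer with zero value matrix, followed by a ReLU network.

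## 4 Up-Interpolation Contracts Neighboring Tokens by the Factor $1/K_*$

Section 4.1 shows that interpolation shrinks increments by at least a factor $K_*$. Section 4.2 gives an extremal pattern that a $K_*$-Lipschitz stage can restore. Section 4.3 follows this pattern under repeated interpolation.

### 4.1 Dissipation

**Lemma 4.1 (Stages Act on Token Differences).** If $\tau$ commutes with token permutations and is $K$-Lipschitz, then
$$|\tau(X)(p)-\tau(X)(q)|\le K|X(p)-X(q)|.$$

*Proof.* Let $\pi$ swap $p$ and $q$. Then $\|\pi X-X\|_F=\sqrt2\,|X(p)-X(q)|$. The same identity holds for $\tau(X)$, and $\tau(\pi X)=\pi\tau(X)$. ∎

**Lemma 4.2 (Dissipation Inequality).** Let $\gamma=K_*^2w^2/4$. Every periodic sequence $X$ in $\mathbb R^d$ satisfies
$$K_*^2\|\nabla_1UX\|^2\le\|\nabla_1X\|^2-\gamma\|\nabla_4X\|^2.$$
If $a\ge-1/2$, then $\|UX\|\le\|X\|$, and both inequalities also hold for token maps.

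*Proof.* Write $\Delta_t=\nabla_1X(t)$. The increments of $UX$ at $2t$ and $2t+1$ are
$$\tfrac12\Delta_t\pm w(\Delta_{t-1}-\Delta_{t+1}).\tag{1}$$
Averaging over $t$, we get
$$
\begin{aligned}
\|\nabla_1UX\|^2&=\tfrac14\|\Delta_t\|^2+w^2\|\Delta_{t-1}-\Delta_{t+1}\|^2\\
&=K_*^{-2}\|\Delta_t\|^2-w^2\|\Delta_{t-1}+\Delta_{t+1}\|^2\\
&\le K_*^{-2}\|\nabla_1X\|^2-\tfrac{w^2}4\|\nabla_4X\|^2,
\end{aligned}
$$
where the first two steps use the parallelogram law, and the third uses $\nabla_4X(t)=(\Delta_t+\Delta_{t+2})+(\Delta_{t+1}+\Delta_{t+3})$.

The even samples of $UX$ are those of $X$. The odd samples come from a filter whose Fourier multiplier at frequency $2\vartheta$ has modulus $|\cos\vartheta|(1+8w\sin^2\vartheta)$. This is at most $1$ when $8w\le1/2$, because $|\cos\vartheta|\le1-\frac12\sin^2\vartheta$. Hence $\|UX\|\le\|X\|$.

For token maps, apply the inequalities along the first coordinate. Interpolation in the second coordinate commutes with $\nabla_1$ and does not increase $\|\cdot\|$. ∎

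### 4.2 A Self-Reproducing Pattern

Let $z(t)=\mathbf i^t$ and $z_k=U^kz$. The sequence $z$ runs around a square, and $Uz$ runs around an octagon. Wrapping the octagon twice around the square costs a factor of exactly $K_*$.

**Lemma 4.3 (Octagon to Square).** For all integers $t,t'$,
$$|z(t)-z(t')|\le K_*|Uz(t)-Uz(t')|.$$

*Proof.* With $b=\frac12+2w$, we have $Uz(2t)=\mathbf i^t$ and $Uz(2t+1)=b(1+\mathbf i)\mathbf i^t$.

- If $t-t'\equiv0\pmod 4$, the left side is zero.
- If $t-t'$ is odd, the left side is $\sqrt2$, and $|Uz(t)-Uz(t')|^2\ge b^2+(1-b)^2=2/K_*^2$.
- If $t-t'\equiv2\pmod4$, the left side is $2$, and $|Uz(t)-Uz(t')|^2$ equals $2$ or $(1+4w)^2$. Both are at least $1+16w^2=4/K_*^2$. ∎

### 4.3 Repeated Interpolation

**Lemma 4.4.** For all integers $j,k,l\ge0$, the following hold.

- **Part 1.** $\|U^kX\|_\infty\le3\|X\|_\infty$ for sequences. For token maps the constant is $9$.
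- **Part 2.** If $2^k\le|t-t'|\le2^{k+1}$, then $|z_k(t)-z_k(t')|\ge1/4$.
- **Part 3.** If $|t-t'|\le2^{j+1}$, then $|z_{j+l}(t)-z_{j+l}(t')|\le(2l+6)2^{-l}$.

*Proof.* Let $S_t=X(t+1)-2X(t)+X(t-1)$ and $\sigma(X)=\max_t|S_t|$. Then
$$UX(2t+1)=\tfrac12\big(X(t)+X(t+1)\big)-w(S_t+S_{t+1}).$$
So the second differences of $UX$ are $2w(S_t+S_{t+1})$ and $(\frac12-2w)S_t-w(S_{t-1}+S_{t+1})$. Since $w\le1/8$, we get $\sigma(UX)\le\sigma(X)/2$.

Let $P_k$ be the linear interpolant of the values $P_k(t/2^k)=U^kX(t)$. Then $|P_{k+1}-P_k|\le2w\,\sigma(U^kX)$ pointwise. Summing gives
$$|P_k-P_l|\le4w\,\sigma(U^lX)\qquad(k\ge l).\tag{2}$$
Part 1 follows from $l=0$ and $\sigma(X)\le4\|X\|_\infty$.

Now take $X=z$. Then $\sigma(Uz)=\max\{4\sqrt2w,\,1-4w\}$, so (2) gives $|P_k-P_1|\le\sqrt2/4$ for $k\ge1$. The octagon $P_1$ has increasing argument. It also satisfies $P_1(x+1)=\mathbf iP_1(x)$ and $|\operatorname{Re}P_1|+|\operatorname{Im}P_1|\ge1$.

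If $1\le|x-y|\le2$, the vectors $P_1(x)$ and $P_1(y)$ therefore have length at least $1/\sqrt2$ and make an angle in $[\pi/2,\pi]$. Hence $|P_k(x)-P_k(y)|\ge1-\sqrt2/2>1/4$. This proves Part 2, since the case $k=0$ is immediate.

Finally, $\sigma(U^lz)\le2^{1-l}$. So $P_{l+1}-P_l$ vanishes on $2^{-l}\mathbb Z$ and has modulus at most $2^{-l-1}$ at the midpoints, which makes it $1$-Lipschitz. Thus $P_l$ is $(l+2)$-Lipschitz. By (2), $|P_{j+l}-P_l|\le2^{-l}$. Applying these two bounds to points at distance at most $2^{1-l}$ gives Part 3. ∎

## 5 The Universality Threshold of VAR Transformers

Section 5.1 bounds the oscillation of every generated image. Section 5.2 constructs position codes. Section 5.3 combines the two to find the optimal gain. Section 5.4 removes the accumulation of errors.

### 5.1 Regularity of Generated Images

For a map $Y$ on $G_n$ and $0\le k\le n$, put $Y^{[k]}(t)=Y(2^{n-k}t,0)$. We measure oscillation at scale $k$ by the seminorms
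$$e_k(Y)=\|\nabla_1Y^{[k]}\|,\qquad \bar e_k(Y)=\|\nabla_{2^{n-k}}Y\|.$$
They satisfy $e_k(Y)\le2\|Y\|_\infty$ and $\bar e_k(Y)\le2\|Y\|$.

**Lemma 5.1 (A Sobolev Bound).** Every VAR transformer of gain $\Lambda$ satisfies the following.

- **Part 1.** $e_k(X_n)\le\Lambda K_*^{-k}$ for $0\le k\le n$.
- **Part 2.** If $a<0$, then $\sum_{k=0}^nK_*^{2k}e_k(X_n)^2\le(3+4/\gamma)\Lambda^2$.

If $a\ge-1/2$, both parts also hold with $\bar e_k$ in place of $e_k$.

*Proof.* Let $R_r(t)=X_r(t,0)$ and $\Lambda_r=K_1\cdots K_r$. Since $UX_{r-1}(t,0)=UR_{r-1}(t)$, Lemma 4.1 gives
$$|R_r(t)-R_r(t')|\le K_r|UR_{r-1}(t)-UR_{r-1}(t')|.\tag{3}$$
Define
$$A_r=(K_*^r/\Lambda_r)^2\|\nabla_1R_r\|^2,\qquad B_r=(K_*^r/\Lambda_r)^2\|\nabla_4R_r\|^2.$$
By (3) and Lemma 4.2, $A_{r+1}\le A_r-\gamma B_r$. The seed gives $A_0\le1$. Hence $A_r\le1$ for all $r$, and $\gamma\sum_{r<n}B_r\le1$.

Since $U$ keeps the old samples, iterating (3) gives
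$$|R_n(2^{n-r}t)-R_n(2^{n-r}t')|\le(\Lambda/\Lambda_r)\,|R_r(t)-R_r(t')|.$$
Taking $r=k$ and $t'=t+1$ yields $K_*^{2k}e_k(X_n)^2\le\Lambda^2A_k$, which proves Part 1.

For $k\le n-3$, take instead $r=k+2$, $t\in4\mathbb Z$ and $t'=t+4$. A mean of nonnegative terms over $4\mathbb Z$ is at most four times the full mean, so $K_*^{2k}e_k(X_n)^2\le4\Lambda^2B_{k+2}$. Sum these bounds and use Part 1 for the remaining terms, of which there are at most three. This proves Part 2.

If $a\ge-1/2$, define $A_r$ and $B_r$ using $X_r$ instead of $R_r$. The same recursion holds by Lemmas 4.1 and 4.2. Since $\nabla_{2j}U=U\nabla_j$, those lemmas also give $\|\nabla_{2j}X_r\|\le K_r\|\nabla_jX_{r-1}\|$. So $K_*^{2k}\bar e_k(X_n)^2$ is at most $\Lambda^2A_k$, and at most $\Lambda^2B_{k+2}$ when $k\le n-3$. We conclude as before. ∎

### 5.2 Position Codes and Read-Out

Put
$$\Gamma_{m,s}=\Big(\sum_{k=0}^m4^{(\beta-s)k}\Big)^{1/2}.$$

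**Lemma 5.2 (Position Code).** Let $0\le m\le n$ and $s\ge0$. There are a seed and $1$-Lipschitz tokenwise PL stages whose final map $Z$ satisfies
$$|Z(p)-Z(q)|_\infty\ge\frac{\operatorname{dist}(p,q)^s}{17\,\Gamma_{m,s}}\qquad\text{whenever }h_n\operatorname{dist}(p,q)\ge2^{n-m}.$$

*Proof.* Use one channel block $\mathbb C^2$ for each $k=0,\dots,m$. Let $\eta_k=2^{(\beta-s)k}/(3\Gamma_{m,s})$, and seed block $k$ with $\eta_k(z(p_1),z(p_2))$. Every seed token has norm $\sqrt2/3<1/2$, so the seed is admissible.

If $r\le k$, stage $r$ acts on each complex coordinate of block $k$ by a $1$-Lipschitz PL map that sends $\eta_kK_*^{1-r}Uz(t)$ to $\eta_kK_*^{-r}z(t)$. Such a map exists by Lemma 4.3 and Fact 3.5. If $r>k$, stage $r$ leaves block $k$ unchanged. Each stage acts blockwise and is therefore $1$-Lipschitz. The final content of block $k$ is
$$\frac{2^{-sk}}{3\Gamma_{m,s}}\big(z_{n-k}(p_1),\,z_{n-k}(p_2)\big).$$

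Given $p$ and $q$, choose $k\le m$ with $2^{n-k}\le h_n\operatorname{dist}(p,q)\le2^{n-k+1}$. By Part 2 of Lemma 4.4, some real coordinate of block $k$ differs by at least $2^{-sk}/(12\sqrt2\,\Gamma_{m,s})$. The claim follows since $\operatorname{dist}(p,q)\le2^{-k}$ and $12\sqrt2<17$. ∎

The read-out is McShane's extension formula [McS34].

**Lemma 5.3 (Read-Out).** Suppose that:

- $f\in\mathcal F_{n,0}$, $\emptyset\ne P\subseteq G_n$, $Z:P\to\mathbb R^{d'}$ and $M,\epsilon>0$;
- $|f(x)(p)-f(x)(q)|\le M|Z(p)-Z(q)|_\infty+\epsilon$ for all $x$ and all $p,q\in P$.

Then there is a $2M$-Lipschitz PL function $\psi$ with values in $[0,1]$ such that $|\psi(x/M,Z(p))-f(x)(p)|\le\epsilon$ for all $x$ and all $p\in P$.

*Proof.* Let $x'$ range over a finite $\epsilon/2$-net of the words, and let $q$ range over $P$. Define $\psi(y,\zeta)$ by clipping
$$\min_{x',q}\big\{f(x')(q)+|My-x'|_\infty+M|\zeta-Z(q)|_\infty\big\}$$
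to $[0,1]$. At $(x/M,Z(p))$, every term is at least $f(x)(p)-\epsilon$. The term with $q=p$ and $x'$ nearest to $x$ is at most $f(x)(p)+\epsilon$. ∎

### 5.3 The Optimal Gain

**Theorem 5.4 (Optimal Gain of VAR Transformers).** Let $a\in[-1,0]$ and $n\ge1$.

- **Part 1.** For $0<\epsilon<1/2$,
$$(1-2\epsilon)K_*^n\le\mathsf{Gain}_n(0,\epsilon)\le42\,K_*^n.$$
- **Part 2.** For $s\in(0,1)$ there is $\epsilon_0(s)>0$ with the following property. If $0<\epsilon\le\epsilon_0$ and $m=\min\{n,\lceil s^{-1}\log_2(1/\epsilon)\rceil\}$, then
$$\mathsf{Gain}_n(s,\epsilon)=\Theta(\Gamma_{m,s})=\begin{cases}\Theta(2^{(\beta-s)m}),&s<\beta,\\ \Theta(\sqrt m),&s=\beta,\\ \Theta(1),&s>\beta,\end{cases}$$
with constants depending only on $a$ and $s$.

If $a\ge-1/2$, the lower bounds also hold when the error is measured in root mean square over pixels.

*Proof.* **Upper bounds.** In Part 1, take $s=0$ and $m=n$. Let $Z$ be the code of Lemma 5.2, and let $M=17\Gamma_{m,s}$. If a pair $p\ne q$ is not covered by that lemma, then $m<n$ and $\operatorname{dist}(p,q)^s\le2^{-sm}\le\epsilon$. So Lemma 5.3 applies with $P=G_n$.

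Carry $x/M$ unchanged in $d_0$ further channels, and compose the last stage with $\psi$. The gain is at most $34\Gamma_{m,s}$. In Part 1 this is at most $34(1-K_*^{-2})^{-1/2}K_*^n\le42K_*^n$.

**Lower bound in Part 1.** Take the target $Y(p)=p_1\bmod2$ for every word. Then $e_n(Y)=1$. An $\epsilon$-approximation $\widehat Y$ has $e_n(\widehat Y)\ge1-2\epsilon$, and Part 1 of Lemma 5.1 applies.

**Lower bound in Part 2.** Take the target
$$Y(p)=\frac12+c\sum_{k=0}^n2^{-sk}\cos(2\pi2^kp_1/h_n).$$
For $\rho>0$ we have $\sum_k2^{-sk}\min\{2,2\pi2^k\rho\}=O_s(\rho^s)$. So $Y$ defines a member of $\mathcal F_{n,s}$ for a small constant $c=c(s)>0$.

In $Y^{[k]}$, the $k$-th cosine becomes $\cos(\pi t/2)$, and all other terms have different frequencies. By orthogonality, $e_k(Y)\ge c2^{-sk}$.

Set $\epsilon_0=c/4$ and $m'=\min\{n,\lfloor s^{-1}\log_2(c/(4\epsilon))\rfloor\}$. For $0\le k\le m'$, an $\epsilon$-approximation satisfies
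$$e_k(\widehat Y)\ge c2^{-sk}-2\epsilon\ge\tfrac c2\,2^{-sk}.$$
If $s<\beta$, apply Part 1 of Lemma 5.1 with $k=m'$. If $s\ge\beta$, then $a<0$, and we apply Part 2 of that lemma. In both cases $\Lambda=\Omega(\Gamma_{m',s})$. Since $m'\ge\max\{0,m-O_s(1)\}$, this is $\Omega(\Gamma_{m,s})$.

Both targets satisfy the same lower bounds for $\bar e_k$, which gives the root-mean-square statement. ∎

In particular, if every stage is $K$-Lipschitz with $K<K_*$, the error on the striped image is at least $\frac12-\frac12(K/K_*)^n$. A constant gray image already achieves $\frac12$.

**Remark 5.5 (Scope of the Obstruction).** The failure on the striped image survives each of the following changes.

- *Continuous positional encodings.* Add to $UX_{r-1}$ the samples of a fixed continuous function on the torus. Then $\|\nabla_1R_r\|\le(K/K_*)\|\nabla_1R_{r-1}\|+o(1)$, so $\|\nabla_1R_r\|\to0$ if $K<K_*$.
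- *Any padding rule.* Suppose the $8\times8$ map has bounded diameter. Follow its middle row on the windows $[A,B]\mapsto[2A+2,2B-2]$, starting from $[0,7]$. These windows never use padded values and have $3\cdot2^{r-1}+4$ edges at scale $r$. By (1), the sum of squared increments grows by a factor of at most $2K^2/K_*^2$ per stage. Their mean therefore tends to zero if $K<K_*$.
- *Nonnegative kernels.* Let $W\ge0$ be even, nonincreasing in $|t|$, zero for $|t|\ge2$, and reproduce constants. The increments of $UX$ are then
$$(W(1)-W(\tfrac32))\Delta_{t\mp1}+(\tfrac12-W(1))\Delta_t+W(\tfrac32)\Delta_{t\pm1}.$$
The coefficients are nonnegative and sum to $\frac12$, and interpolation in the other coordinate is an average. So the largest increment is at least halved, and every $K<2$ fails.

### 5.4 Perturbation of All Layers without Amplification

Above the threshold, the spare Lipschitz constant can be spent on correcting errors. Taking $\delta=0$ below also gives universality for every $K>K_*$.

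**Theorem 5.6 (Self-Correcting Universality).** For every $K>K_*$ there are $n_0,\delta_0,C>0$, depending only on $K$ and $a$, with the following property. For all $n\ge n_0$, $f\in\mathcal F_{n,0}$ and $\epsilon>0$, there is a VAR transformer such that:

- it has $d_0+84$ channels, and every stage is $K$-Lipschitz;
- every run $\widetilde X_0=X_0$, $\widetilde X_r=\tau_r(U\widetilde X_{r-1}+E_r)+E_r'$ with $\|E_r\|_\infty,\|E'_r\|_\infty\le\delta\le\delta_0$ has output within $\epsilon+C\delta$ of $f(x)$ at every pixel.

*Proof.* Decreasing $K$ if necessary, write $K=\theta^3K_*$ with $\theta=1+\eta$ and $0<\eta\le1$.

**Step 1: a code of constant dimension.** Let $\mathbf u_0,\dots,\mathbf u_{19}$ be the standard basis of $\mathbb C^{20}$. Define
$$V_r(t)=\sum_{k=0}^r2^{k/2}z_k(t)\,\mathbf u_{k\bmod20},\qquad Z_r(p)=\tfrac14\big(z(p_1),\eta V_r(p_1),z(p_2),\eta V_r(p_2)\big)\in\mathbb R^{84}.$$
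Then $|Z_0(p)|\le1/2$. If $\mathsf S$ is the cyclic shift of the basis, then $V_r=z\mathbf u_0+\sqrt2\,\mathsf SUV_{r-1}$.

Split $Z_r(p)-Z_r(q)$ into the contribution of the terms $z\mathbf u_0$ and the rest. By Lemma 4.3 and $\sqrt2\le K_*$, their norms are at most $\eta K_*$ and $K_*$ times $|UZ_{r-1}(p)-UZ_{r-1}(q)|$, respectively. Hence
$$|Z_r(p)-Z_r(q)|\le\theta K_*|UZ_{r-1}(p)-UZ_{r-1}(q)|.\tag{4}$$

Distinct residues modulo $h_r$ have representatives with $2^j\le|t-t'|\le2^{j+1}$ for some $0\le j\le r$. By Lemma 4.4, coordinate $j\bmod20$ of $V_r(t)-V_r(t')$ has modulus at least
$$2^{j/2}\Big(\frac14-\sum_{l=20,40,\dots}\big(6+(2l+6)\big)2^{-l/2}\Big)\ge\frac18.$$
Here Part 2 handles the term $k=j$, Part 1 the terms $k=j-l$, and Part 3 the terms $k=j+l$. So $|Z_r(p)-Z_r(q)|\ge\alpha:=\eta/32$ for $p\ne q$.

**Step 2: rounding.** By (4) and $\theta K_*\le4$, the points $y_p=UZ_{r-1}(p)$ are $\alpha/40$-separated in the maximum norm. Put $\mu=\eta/10$ and $\rho=\mu\alpha/200$. The cubes of radius $2\rho/\mu=\alpha/100$ around these points are disjoint.

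Define $Q_r$ to be the identity outside the cubes. At a point $y_p+v$ of a cube, let $Q_r$ move each coordinate of $v$ toward zero by $2\rho-\mu|v|_\infty$, stopping at zero. This map is PL. Soft thresholding is $1$-Lipschitz in $v$ and $\sqrt{84}$-Lipschitz in the threshold, so $Q_r$ is $\theta$-Lipschitz. Also, $Q_r(y_p+v)=y_p$ when $|v|_\infty\le\rho$.

Compose $Q_r$ with the extension given by (4) and Fact 3.5. This yields a $\theta^2K_*$-Lipschitz PL map $g_r$ such that $g_r(y_p+v)=Z_r(p)$ whenever $|v|_\infty\le\rho$.

**Step 3: the model.** Let $M=10/\alpha$, so that $M|Z_n(p)-Z_n(q)|_\infty\ge1$ for $p\ne q$. Take $\psi$ from Lemma 5.3. Use the seed $(x/M,Z_0(p))$ and the $K$-Lipschitz tokenwise stages
$$(y,\zeta)\mapsto\big(\theta y,\ \theta^rg_r(\theta^{1-r}\zeta)\big).$$
Compose the last stage with $\xi\mapsto\psi(\theta^{-n}\xi)$, which is $1$-Lipschitz once $\theta^n\ge2M$.

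Let $\delta_0=\rho/10$. Suppose the code channels at scale $r-1$ equal $\theta^{r-1}Z_{r-1}$ before perturbation. By Part 1 of Lemma 4.4, they enter stage $r$ with error at most $10\delta\le\rho$. They therefore leave it equal to $\theta^rZ_r$. By induction, the code reaching the read-out is exact.

The word channels evolve linearly. By the same lemma, their error at the read-out, divided by $\theta^n$, is at most $18\delta\sum_{r\ge0}\theta^{-r}=18\delta\theta/\eta$. The output error is thus at most $\epsilon+(36M\theta/\eta+1)\delta$. ∎

## 6 The Universality Threshold of FlowAR

We now show that noise removes the obstruction of Section 5, although its law is the same at every pixel. We model FlowAR through its conditional law at each scale, and do not implement a particular velocity network. Flows that only shift and rescale their Gaussian input are enough.

**Definition 6.1 (FlowAR with Gaussian Flows).** In Definition 3.2, replace the recursion by
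$$X_r=\tau_r(UX_{r-1})+F_r.$$
The entries of the $F_r$ are independent centered Gaussians. Their variances lie in $[0,1]$ and depend only on the scale and the channel.

Interpolated noise reveals position up to the symmetries of the grid. Let $\mathcal G_l$ be the group of maps $p\mapsto Op+v$ on $\mathbb Z^2$, where $O$ is a signed permutation matrix and $v\in2^l\mathbb Z^2$. Let $T_l(t)$ be the distance from $t$ to $2^l\mathbb Z$. Using commuting variables $\xi_0,\xi_1,\dots$, put
$$H_l(p)=\xi_{T_l(p_1)}\,\xi_{T_l(p_2)}.$$
We regard monomials as orthonormal vectors. Then $H_l(p)$ is the one-hot code of the $\mathcal G_l$-orbit of $p$.

**Lemma 6.2 (Refining an Orbit).** There is $c=c(a)\in(0,1/50]$ such that, for all $l\ge1$ and all $p,q$,
$$c\,|H_{l+1}(p)-H_{l+1}(q)|\le|UH_l(p)-UH_l(q)|.$$

*Proof.* We have $UH_l(p)=L(p_1)L(p_2)$, where $L$ is the interpolation of the sequence $\xi_{T_l(t)}$. Each $L(t)$ is a linear form with coefficient sum one, and $L$ is even and $2^{l+1}$-periodic.

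Substituting $\xi_j=j$ turns $L(t)$ into $UT_l(t)$. By (1), the increments of $UT_l$ on $[0,2^l]$ are at least $\frac12-2w>0$. So $L(t)$ determines $T_{l+1}(t)$. By unique factorization, $UH_l(p)$ determines the unordered pair $\{L(p_1),L(p_2)\}$, and hence $H_{l+1}(p)$.

Each coefficient of $UH_l(p)$ is a sum of at most 16 products of two interpolation weights. These sums form a finite set depending only on $a$. So distinct values of $UH_l$ are separated uniformly in $l$, while $|H_{l+1}(p)-H_{l+1}(q)|\le\sqrt2$. ∎

**Theorem 6.3 (FlowAR Needs Only Polylogarithmic Gain).** There is $C=C(a)$ with the following property. For all $n\ge1$, $\epsilon\in(0,1/2]$ and $f\in\mathcal F_{n,0}$, there is a FlowAR model such that:

- it has at most $d_0+(n/\epsilon)^C$ channels;
- every stage is $(n/\epsilon)^{C/n}$-Lipschitz;
- its output $\widehat Y$ satisfies $\mathbb E\|\widehat Y-f(x)\|^2\le\epsilon^2$ for every word $x$.

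*Proof.* Let $J=\lceil\log_2(576n/\epsilon^2)\rceil$ and $M=36c^{-J}=(n/\epsilon)^{O(1)}$. We first build a model whose last stage is $2M$-Lipschitz and whose other stages are $1$-Lipschitz. If $n\le J$, the construction for Part 1 of Theorem 5.4 does this without noise, and we go to Step 4. So assume $n>J$.

**Step 1: reading orbits from noise.** Carry $x/M$ in the word channels. In a second group of channels, run Lemma 5.2 with $s=0$ and $m=J$.

Add one more block for each $l=J,\dots,n-1$. Block $l$ is zero until scale $n-l$. At that scale only, $u$ of its channels receive noise of variance $1/u$. After interpolation, a token with $j\in\{0,1,2\}$ odd coordinates has law $\mathcal N(0,\nu^jI_u/u)$ in these channels, where
$$\nu=2w^2+2(\tfrac12+w)^2\in[\tfrac12,\tfrac{13}{16}].$$

The statistic $u^{-1/2}\sum_{i=1}^u|y_i|$ is PL and $1$-Lipschitz. Its mean is $\sqrt{2/\pi}\,\nu^{j/2}$, and these three values are at least $0.07$ apart. By Gaussian concentration, it deviates from its mean by more than $0.02$ with probability at most $2e^{-u/5000}$. There are at most $2h_n^2$ statistics in all. So we can choose $u=(n/\epsilon)^{O(1)}$, with $u\ge4M^2$, such that none deviates with probability at least $1-\epsilon^2/4$. We work on this event.

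Since $c\sqrt2<0.03$, a $1$-Lipschitz PL function of the statistic outputs $cH_1(p)$. By Lemma 6.2 and Fact 3.5, the next $J-1$ stages can produce $c^2H_2,\dots,c^JH_J$ using $1$-Lipschitz maps. These codes need at most $4^J$ channels. The remaining stages leave the block unchanged, so it ends as $c^JU^{l-J}H_J$.

Let $Z(p)$ collect all channels other than the word. On our event it is deterministic.

**Step 2: what one block reveals.** Lift pixels to $\mathbb Z^2$ and put $j=l-J$. The vector $U^jH_J(p)$ is an affine combination of at most 36 vectors $H_J(p')$, each with $|2^jp'-p|_\infty\le3(2^j-1)$. So one of its coordinates is at least $1/36$.

Suppose $|Z(p)-Z(q)|_\infty<1/M$. Then that coordinate is also nonzero at $q$. Hence some point contributing to $p$ and some point contributing to $q$ lie in the same $\mathcal G_J$-orbit. Rescaling by $2^j$ gives
$$|gp-q|_\infty\le6(2^{l-J}-1)\quad\text{for some }g\in\mathcal G_l.\tag{5}$$

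**Step 3: most pixels are identified.** Call $p$ *good* if, for every $l=J,\dots,n-1$, each of
$$2p_1,\quad 2p_2,\quad p_1+p_2,\quad p_1-p_2$$
is at distance at least $18\cdot2^{l-J}$ from $2^l\mathbb Z$. Each condition excludes at most a fraction $36\cdot2^{-J}$ of the pixels. So the bad fraction is at most $144n2^{-J}\le\epsilon^2/4$.

Every nonidentity $g\in\mathcal G_l$ moves a good pixel by at least $18\cdot2^{l-J}$ in the maximum norm. For translations this holds because $J\ge5$. Otherwise, some coordinate of $Op-p$ is, up to sign, one of the four forms above.

Let $p$ be good and suppose $|Z(p)-Z(q)|_\infty<1/M$. Since $M\ge17\Gamma_{J,0}$, Lemma 5.2 gives lifts with $|p-q|_\infty<2^{n-J}$. In particular,
$$|p-q|_\infty\le12\cdot2^{l-J}\tag{6}$$
holds for $l=n-1$. Whenever (6) holds, the element $g$ in (5) moves $p$ by less than $18\cdot2^{l-J}$, so it is the identity. Then (5) implies (6) for $l-1$. Descending to $l=J$, inequality (5) gives $p=q$.

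Lemma 5.3 therefore applies to the good pixels, with accuracy $\epsilon/2$. Compose the last stage with its function $\psi$. The output always lies in $[0,1]$. The read-out error, the bad pixels and the failure event each contribute at most $\epsilon^2/4$ to the expected squared error.

**Step 4: spreading the gain.** For $r<n$, multiply the state at scale $r$ by $(2M)^{r/n}$, and rescale the stages accordingly. Every stage becomes $(2M)^{1/n}$-Lipschitz. Every noise variance is at most $4M^2/u\le1$. ∎

**Corollary 6.4 (Threshold of FlowAR).** For every $K>1$, every $\epsilon>0$ and all large $n$, FlowAR models with $K$-Lipschitz stages approximate each $f\in\mathcal F_{n,0}$ with root-mean-square error at most $\epsilon$. If $a\ge-1/2$, this fails for every $K<1$ and $\epsilon<1/2$.

*Proof.* The first claim follows from Theorem 6.3, since $(n/\epsilon)^{C/n}\to1$.

For the second, replace every seed token by $X_0(0)$ and keep the same noise. Since $U$ does not increase $\|\cdot\|$, the output changes by at most $K^n$ in root mean square. The law of the new output is invariant under a shift by $h_n/2$ in the first coordinate.

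Let $Y$ be the indicator of $0\le p_1<h_n/2$. It is at distance $1$ from its shift, so the new output has expected distance at least $1/2$ from $Y$. The original output therefore has expected error at least $\frac12-K^n$. ∎

## 7 Conclusion

The Lipschitz constant in the universality theory of VAR has the critical value $4/\sqrt{4+a^2}$. Below it, no increase in model size restores universality. Above it, universality holds without accumulation of errors across scales. Per-scale noise moves the mean-square threshold to $1$, so the gains that VAR and FlowAR need differ exponentially in the number of scales.

Our results concern dyadic schedules, and we do not optimize the size of the tokenwise networks. Learned per-pixel embeddings, as used in practical VAR models, lie outside the lower bound. Remark 5.5 shows that a fixed continuous encoding cannot take their place. The threshold of FlowAR for the worst-pixel error remains open.
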